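\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Random sums of orthonormal functions]{Excursion sets and critical points of random sums of orthonormal functions}
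\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G15, 60G60, 60D05, 55N31, 53C65, 58K05}
\keywords{Gaussian fields, orthonormal systems, Betti numbers, persistent homology, critical points, total absolute curvature}

\begin{abstract}
Let $\Psi_1,\dotsc,\Psi_N$ be continuous functions on a compact polyhedron of dimension $m$, orthonormal for some probability measure and satisfying $\sum_i\Psi_i^2\leq\Lambda N$ everywhere. We prove that, with probability at least $1-\eta$, their standard Gaussian linear combination has an excursion set of total mod $2$ Betti number at least $cN-1$, where $c>0$ depends only on $m$, $\Lambda$ and $\eta$. If the functions define a smooth immersion of a closed manifold, the expected number of critical points is at least $c_m\Lambda^{-1-m/2}N$. This comes from a lower bound for the total absolute curvature of a cap which is independent of the codimension. The order $N$ is optimal. We also compute the lower complexity introduced by Nicolaescu: it is $1$ for the circle and $0$ for every closed connected manifold of higher dimension.
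\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Fix a compact polyhedron $X$ of dimension $m$, a Borel probability measure $\nu$ on $X$, and a space $\bV$ of continuous functions with an $L^2(\nu)$-orthonormal basis $\Psi_1,\dotsc,\Psi_N$. These data determine a random function
\[
f=\frac{1}{\sqrt N}\sum_{i=1}^N\xi_i\Psi_i,
\tag{$\boldsymbol{f}$}\label{tag:f}
\]
where the $\xi_i$ are independent standard normal variables. We ask how complicated $f$ must be, merely because $N$ is large.

Assume first that $X$ is a closed smooth manifold $M$ and that $\bV$ is \emph{ample}, i.e., $(\Psi_1,\dotsc,\Psi_N)$ is a smooth immersion. Then $f$ is almost surely Morse. Its expected number of critical points, $\mu(M,\bV)$, is the total absolute curvature of the immersion in the sense of Chern and Lashof \cite{CL}. Nicolaescu \cite{N1} found that $\mu(M,\bV)$ is asymptotically proportional to $\dim\bV$ for polynomials of growing degree on spheres and tori. In \cite{N2} he extended this to the span of the Laplace eigenfunctions below a growing threshold on any closed manifold.

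To compare different ways of exhausting $C^\infty(M)$, he defined an \emph{approximation regime} to be an increasing sequence $\bW_\bullet$ of finite dimensional subspaces with dense union. Taking $\nu$ to be the normalized volume of a Riemann metric, he set
\[
\kappa_*(\bW_\bullet):=\liminf_{j\to\infty}\frac{\log\mu(M,\bW_j)}{\log\dim\bW_j}.
\]
The \emph{lower complexity} $\kappa_*(M)$ is the infimum of these numbers over all regimes and metrics. The underlying question is whether linear growth is special to eigenfunctions, or whether it is forced by orthonormality.

We show that it is forced, under one condition on the size of the functions, and for a topological reason. Put
\[
\Lambda(\bV):=\frac1N\max_{x\in X}\sum_{i=1}^N\Psi_i(x)^2\ \geq 1.
\]
This is the largest variance of $f$. It equals $1$ for every invariant space of functions on a compact homogeneous space. It stays bounded for arbitrary finite subsets of a uniformly bounded orthonormal system. By the local Weyl law \cite{Ho}, it also stays bounded for any $N$ of the first $CN$ eigenfunctions of a fixed closed manifold.

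We measure the topology of the excursion sets $\{f>u\}$ by the persistent Betti numbers
\[
\beta_u(f):=\rank\Bigl(H_*\bigl(\{f>u+1\};\bZ/2\bigr)\to H_*\bigl(\{f>u\};\bZ/2\bigr)\Bigr).
\]
Our main result, Theorem \ref{th:main} with Corollary \ref{cor:ons}, says that for any $m$, $\Lambda$ and $\eta$ there are constants $c,L>0$, depending on nothing else, such that if $\Lambda(\bV)\leq\Lambda$, then
\[
\sup_{1\leq u\leq L}\beta_u(f)\geq cN-1\quad\text{with probability at least }1-\eta.
\tag{$\boldsymbol{A}$}\label{tag:A}
\]
The functions need only be continuous, and nothing is assumed about the decay of correlations. On a closed manifold, (\ref{tag:A}) also gives lower bounds for the Betti numbers of regular level sets and for the number of critical points of Morse samples.

For critical points we can make the dependence on $\Lambda$ polynomial. In Corollary \ref{cor:crit} we prove that every ample space on a closed $m$-manifold satisfies
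\[
\mu(M,\bV)\geq c_m\,\Lambda(\bV)^{-1-\frac m2}\dim\bV.
\tag{$\boldsymbol{B}$}\label{tag:B}
\]
This follows from a local statement, Theorem \ref{th:cap}. If $M$ is immersed in the unit ball of a Euclidean space of \emph{any} dimension, and a hyperplane cuts off a cap of depth $a\leq1$, then
\[
\text{total absolute curvature of the closed cap}\ \geq\ c_m a^m.
\tag{$\boldsymbol{C}$}\label{tag:C}
\]
For hypersurfaces this is essentially Alexandrov's estimate \cite[\S9.1]{GT}. Its usual proof counts only local maxima, and in higher codimension it gives a constant that depends on the codimension.

By (\ref{tag:B}), every regime with $\log\Lambda(\bW_j)=o(\log\dim\bW_j)$ has $\kappa_*(\bW_\bullet)\geq1$. This contradicts the sublinear growth stated in \cite{N1} for certain invariant spaces on products of spheres, and Remark \ref{rem:prod} locates the slip in that computation. Sublinear growth does occur when $\Lambda$ is unrestricted. In Theorem \ref{th:kappa} we show that, for closed connected $M$,
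\[
\kappa_*(S^1)=1,\qquad \kappa_*(M)=0\quad\text{if }\dim M\geq2.
\tag{$\boldsymbol{D}$}\label{tag:D}
\]

The closest earlier lower bounds come from the barrier method of Nazarov and Sodin \cite{NS1,NS2}, which Gayet and Welschinger \cite{GW} applied to the Betti numbers of nodal sets of sums of eigenfunctions. One creates a component inside a small ball by adding a deterministic bump to the field. This needs a uniform local bound on the supremum of the field, usually supplied by a scaling limit of the covariance. Where it applies, the method says more than (\ref{tag:A}), since it treats the level $0$ and individual Betti numbers. In our generality both refinements are false: the zero set can be a single circle, and all the excursion sets can be connected (Example \ref{ex:limits}).

Upper bounds for persistent topology of sums of eigenfunctions were obtained in \cite{BPPPSS}. Vitushkin's variations \cite{YC} bound the size of a set in terms of the topology of its plane sections, but they use sections of all codimensions, with constants depending on the ambient dimension. Critical points of a single eigenfunction pose a different problem; see \cite{JN} and the recent work of Gu and Yau \cite{GY}.

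The proof of (\ref{tag:A}) keeps the idea of adding a bump. In Section \ref{s:1} we show that a high bump changes the persistent homology of $f$ with high probability, in some degree that we do not control. Otherwise, by Schechtman's argument for Dvoretzky's theorem \cite{Sch}, it would have little effect on a whole $(m+1)$-sphere of functions, and this would produce a nontrivial $(m+1)$-dimensional homology class in an open subset of $X$. The bump does not belong to $\bV$. In Section \ref{s:2} we replace it by a pencil $f+tg$, and we show that many members of the pencil have a long bar of their barcode ending where $g>0$. In Section \ref{s:3} we add up these contributions over about $N/2$ orthogonal directions. This last step resembles the counting of influences by Nisan and Szegedy \cite{NiSz}, with $\dim X$ in place of the degree of a Boolean function.

The order $N$ in (\ref{tag:A}) and (\ref{tag:B}) and the exponent in (\ref{tag:C}) are optimal. We do not claim this for the power of $\Lambda$ in (\ref{tag:B}).

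\section*{Notations}

\begin{enumerate}
\item $H$ denotes singular homology with $\bZ/2$ coefficients, summed over all degrees. We write $g_+=\max(g,0)$, and $|S|$ for the Lebesgue measure of $S\subset\bR$. The positive constants $c_m,C_m$ depend only on $m$ and may change from line to line. Throughout, $k:=m+2$.

\item $B^N$ is the closed unit ball of $\bR^N$. A map $\Phi:X\to B^N$ defines the functions
\[
f_\xi(x):=\langle\xi,\Phi(x)\rangle,\qquad\xi\in\bR^N.
\]
Note that $\|f_\xi-f_{\xi'}\|_\infty\leq|\xi-\xi'|$. In probabilistic statements, $\xi$ is a standard Gaussian vector.

\item Given $h>0$, a \emph{module} $E$ is a family of $\bZ/2$-vector spaces $E_u$, $0\leq u\leq h$, with compatible linear maps $E_{u'}\to E_u$ for $u'\geq u$. Its \emph{size} is
\[
\|E\|:=\sup\bigl\{u'-u;\ \text{the map }E_{u'}\to E_u\text{ is nonzero}\bigr\},\qquad\sup\emptyset:=0.
\]
The size does not increase on passing to submodules or quotients. Directly from the definition,
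\[
\|E'\oplus E''\|=\max(\|E'\|,\|E''\|),
\tag{$S_1$}\label{tag:S1}
\]
\[
\|E\|\leq\|E'\|+\|E''\|\quad\text{if }E'\to E\to E''\text{ is exact}.
\tag{$S_2$}\label{tag:S2}
\]

\item For continuous functions $f$ and $\phi\geq0$ on $X$, we denote by $\cR(f,\phi)$ the module
\[
\cR(f,\phi)_u:=H\bigl(\{f+\phi>u\},\{f>u\}\bigr),\qquad 0\leq u\leq h.
\]
\end{enumerate}

\section{An abstract result about bumps}\label{s:1}

The module $\cR(f,\phi)$ records the change in the excursion sets caused by adding $\phi$ to $f$. For a centered Gaussian field of bounded variance, this change is rarely small.

\begin{theorem}\label{th:bump}
For every $m$ there exists $h_m\geq32k$ with the following property. Let $X$ be a compact polyhedron of dimension $\leq m$, let $\Phi:X\to B^N$ be continuous, and let $h\geq h_m$. If $\phi\geq0$ is continuous and $\max\phi\geq2h$, then
\begin{equation}\label{eq:bump}
\bP\Bigl(\|\cR(f_\xi,\phi)\|<\frac{h}{2k}\Bigr)\leq\exp\Bigl(-\frac{h^2}{128k^2}\Bigr)\leq\frac12.
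\end{equation}
\end{theorem}

\begin{proof}
The dimension of $X$ enters through a deterministic lemma. Its proof gives up a fixed amount of height in each degree, as in the approximate nerve theorem of \cite{GS}.

\begin{lemma}\label{lem:sphere}
Let $F:X\to\bR^k$ be continuous, and suppose that $\phi(x_0)-|F(x_0)|\geq h$ for some $x_0\in X$. Then
\[
\sup_{\theta\in S^{k-1}}\bigl\|\cR(\langle\theta,F\rangle,\phi)\bigr\|\geq\frac hk.
\]
\end{lemma}

\begin{proof}
Suppose not. Choose $d$ larger than the supremum and $\ve>0$ such that $k(d+\ve)<h$, and put
\[
u_j:=h-(j+1)(d+\ve),\qquad -1\leq j\leq k-1.
\]
All these levels are positive. Let $R:=\max(h,\max|F|)$ and triangulate $S^{k-1}$ by simplices of diameter $\leq\ve/R$. Pick a point $\theta_\sigma$ in each simplex $\sigma$ and set
\[
A^\sigma_u:=\{\langle\theta_\sigma,F\rangle>u\},\qquad P^\sigma_u:=\{\langle\theta_\sigma,F\rangle+\phi>u\}.
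\]
If $\tau$ is a face of $\sigma$, then $A^\tau_u\subset A^\sigma_{u-\ve}$ and $P^\tau_u\subset P^\sigma_{u-\ve}$.

By induction on $j=\dim\sigma$, we construct a singular $j$-chain $y_\sigma$ in $A^\sigma_{u_j}$ and a singular $(j+1)$-chain $z_\sigma$ in $P^\sigma_{u_j}$ such that
\begin{equation}\label{eq:yz}
\pa z_\sigma=y_\sigma+z_{\pa\sigma}.
\end{equation}
Here $y_{\pa\sigma}$ and $z_{\pa\sigma}$ denote sums over the facets of $\sigma$. For a vertex we put $z_{\pa\sigma}:=x_0$ and $y_{\pa\sigma}:=0$.

The chain $z_{\pa\sigma}$ lies in $P^\sigma_{u_{j-1}-\ve}$. For $j=0$ this follows from the hypothesis on $x_0$, and for $j>0$ from the induction. Its boundary is $y_{\pa\sigma}$, which lies in $A^\sigma_{u_{j-1}-\ve}$. Thus $z_{\pa\sigma}$ defines an element of $\cR(\langle\theta_\sigma,F\rangle,\phi)$ at the level $u_{j-1}-\ve$. By the choice of $d$, this element vanishes at the level $u_{j-1}-\ve-d=u_j$. This is exactly the existence of $y_\sigma$ and $z_\sigma$ satisfying (\ref{eq:yz}).

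By (\ref{eq:yz}), $\pa y_\sigma=y_{\pa\sigma}$, and $y_\sigma$ has augmentation $1$ when $\sigma$ is a vertex. So $y$ is an augmentation preserving chain map from the simplicial chains of $S^{k-1}$ to the singular chains of the open set $\Omega:=\{F\neq0\}$. Consider the convex sets
\[
Q_\sigma:=\bigl\{v\in\bR^k;\ |v|\leq R,\ \langle\theta_\sigma,v\rangle>u_{\dim\sigma}\bigr\}\subset\bR^k\setminus0.
\]
We have $Q_\tau\subset Q_\sigma$ for every face $\tau$ of $\sigma$, and $Q_\sigma$ contains both the chain $F(y_\sigma)$ and the dilated simplex $R\sigma$. By the acyclic carrier theorem \cite[\S13]{Mu}, $F\circ y$ is chain homotopic in $\bR^k\setminus0$ to the map induced by $\theta\mapsto R\theta$. Hence $y$ sends the fundamental class of $S^{k-1}$ to a nonzero element of $H_{m+1}(\Omega)$. This is impossible, since $\Omega$ is an open subset of a polyhedron of dimension $\leq m$.
\end{proof}

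Put $D(\xi):=\|\cR(f_\xi,\phi)\|$. If $|\xi-\xi'|=\ve$ and $u'-u\geq2\ve$, then the map $\cR(f_\xi,\phi)_{u'}\to\cR(f_\xi,\phi)_u$ factors through
\[
\cR(f_{\xi'},\phi)_{u'-\ve}\to\cR(f_{\xi'},\phi)_{u+\ve}.
\]
Therefore $D$ is $2$-Lipschitz.

Let $G$ be an $N\times k$ matrix with independent standard normal entries, and set $F:=G^{T}\Phi$. Then $\langle\theta,F\rangle=f_{G\theta}$. Take $x_0$ with $\phi(x_0)\geq2h$. Since $\bE|F(x_0)|^2\leq k$, Lemma \ref{lem:sphere} applies with probability at least $1-k/h^2$. Combining it with Lemma \ref{lem:gauss}(b), we get
\[
\frac hk-\frac1h\leq\bE\sup_{\theta\in S^{k-1}}D(G\theta)\leq\bE D(\xi)+C\sqrt k,
\]
where $C$ is an absolute constant. If $h_m$ is large enough, then $\bE D\geq\frac{3h}{4k}$. Now (\ref{eq:bump}) follows from Lemma \ref{lem:gauss}(a).
\end{proof}

\section{Pencils of functions}\label{s:2}

We will use bumps of the form $\phi=Tg_+$. The reason is that $f+Tg_+$ is the upper envelope of the pencil
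\[
f^t:=f+tg,\qquad0\leq t\leq T.
\]
Fix continuous functions $f,g$ on $X$ and a partition $0=t_0<\dots<t_J=T$. At each level $u\in[0,h]$ put
\[
A_j:=\{f^{t_j}>u\},\qquad P_j:=A_j\cup A_{j+1}=\bigl\{f^{t_j}+(t_{j+1}-t_j)g_+>u\bigr\}.
\]
As $u$ varies we obtain morphisms of modules
\[
\alpha_j:H(A_j)\to H(P_j),\qquad 0\leq j<J.
\]
We say that $j$ is \emph{$\delta$-quiet} if $\alpha_j$ is the direct sum of an isomorphism and a morphism between two modules of size $\leq\delta$. In the next estimate the error $\delta$ is not multiplied by the number of steps.

\begin{proposition}\label{prop:pencil}
Let $\ell$ be the total length of the intervals $[t_j,t_{j+1}]$ for which $j$ is not $\delta$-quiet. Then
\[
\|\cR(f,Tg_+)\|\leq2\delta+2\ell\max g_+.
\]
\end{proposition}

\begin{proof}
Since $f^t(x)$ is affine in $t$, we have $P_{j-1}\cap P_j=A_j$, and the indices $j$ for which $P_j$ contains a given singular simplex form an interval. Writing $C$ for singular chains, we deduce that the sequence
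\[
0\to\bigoplus_{j=0}^{J-1}C(A_j)\xrightarrow{\ \Delta\ }\bigoplus_{j=0}^{J-1}C(P_j)\to\Bigl(\sum_jC(P_j)\Bigr)\big/C(A_0)\to0
\]
is exact. Here $\Delta$ sends a chain in $A_j$ to the sum of its copies in $P_j$ and $P_{j-1}$, the second copy being omitted for $j=0$. The open sets $P_j$ cover $\{f+Tg_+>u\}$, so the last complex computes $\cR(f,Tg_+)$. Denote also by $\Delta:E\to F$ the induced morphism of homology modules. By (\ref{tag:S2}),
\begin{equation}\label{eq:kc}
\|\cR(f,Tg_+)\|\leq\|\ker\Delta\|+\|\coker\Delta\|.
\end{equation}

For quiet $j$, write $\alpha_j=\alpha_j'\oplus\alpha_j''$ as in the definition, with $\alpha_j'$ an isomorphism. For the other $j$, put $\alpha'_j:=\alpha_j$ and let $\alpha_j''$ be the map between zero modules. This splits $E=E'\oplus E''$ and $F=F'\oplus F''$. By (\ref{tag:S1}), $\|E''\|,\|F''\|\leq\delta$.

The set $P_j$ at the level $u$ is contained in $A_j$ at the level $u-(t_{j+1}-t_j)\max g_+$. So the kernel and the cokernel of $\alpha_j$ always have size $\leq(t_{j+1}-t_j)\max g_+$. The block $\Delta':E'\to F'$ of $\Delta$ is triangular, with diagonal entries $\alpha_j'$. The snake lemma and (\ref{tag:S2}) give
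\[
\|\ker\Delta'\|,\ \|\coker\Delta'\|\leq\ell\max g_+.
\]

The projection $\ker\Delta\to E''$ has kernel contained in $\ker\Delta'$. The map $F''\to\coker\Delta$ has cokernel a quotient of $\coker\Delta'$. Thus each term on the right of (\ref{eq:kc}) is at most $\delta+\ell\max g_+$.
\end{proof}

We apply this first to piecewise linear fields. Suppose that $X$ is a finite simplicial complex of dimension $\leq m$, and that $\Phi:X\to B^N$ is affine on simplices and injective on vertices. Call $\xi$ \emph{generic} if $f_\xi$ separates the vertices. Almost every $\xi$ is generic.

For generic $\xi$, list the vertices $v_1,v_2,\dotsc$ in decreasing order of $f_\xi$, and let $K_i$ be the full subcomplex on $v_1,\dotsc,v_i$. The sequence
\begin{equation}\label{eq:filt}
0\to H(K_1)\to H(K_2)\to\dots\to H(X)
\end{equation}
is a direct sum of sequences consisting of a run of copies of $\bZ/2$ joined by identity maps; see \cite[Ch.~VII]{EH}. A summand that appears at $K_p$ and disappears at $K_q$ is recorded as the \emph{bar} $[f_\xi(v_q),f_\xi(v_p))$, with \emph{ends} $v_p$ and $v_q$. A summand that never disappears gives the bar $(-\infty,f_\xi(v_p))$, with the single end $v_p$. The rank of $H(\{f_\xi>u'\})\to H(\{f_\xi>u\})$ is the number of bars containing $[u,u']$.

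Given $L>0$, we call a bar \emph{long} if its intersection with $[0,L]$ has length $\geq7$. For $U\subset X$ we set
\[
\cE(U):=\bigl\{\xi\text{ generic};\ \text{some long bar of }f_\xi\text{ has an end in }U\bigr\}.
\]
This set is a Boolean combination of finitely many half-spaces. We follow the bars along a pencil, as in \cite{CEM}.

\begin{proposition}\label{prop:PL}
Let $e$ be a unit vector, $b\in[0,1]$ and $a>0$, and suppose that $\max f_e\geq b+a$. Let $h\geq h_m$, and set
\[
U:=\{f_e>b\},\qquad T:=\frac{2h}{a},\qquad L:=h+T.
\]
Then, with probability at least $1-\exp\bigl(-\frac{h^2}{128k^2}\bigr)$, the set
\[
S(\xi):=\bigl\{t\in[0,T];\ \xi+te\in\cE(U)\bigr\}
\]
has measure at least $1$.
\end{proposition}

\begin{proof}
Fix a generic $\xi$ and put $f:=f_\xi$, $g:=f_e-b$. Then $g\leq1$ and $f^t=f_{\xi+te}-tb$. The vector $\xi+te$ is generic for all but finitely many $t$. Take the uniform partition of mesh $\ve=T/J$. We claim that $j$ is $(7+\ve)$-quiet if $t_j\notin S(\xi)$ and $[t_j,t_{j+1}]$ contains none of the exceptional values.

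For such $j$, the functions $f^{t_j}$ and $f^{t_{j+1}}$ order the vertices in the same way. The vertices lying in $P_j$ form an initial segment $v_1,\dotsc,v_i$, and $K_i$ is contained in $A_j$ or in $A_{j+1}$. Every point of $P_j$ has a positive barycentric coordinate at one of $v_1,\dotsc,v_i$. Moving it linearly towards $K_i$, by shrinking its remaining barycentric coordinates to $0$, decreases neither function. Thus $P_j$ deformation retracts onto the full subcomplex on the vertices it contains. The same is true of $A_j$.

It follows that $H(A_j)$ and $H(P_j)$ are two parametrizations of the same sequence (\ref{eq:filt}), and that $\alpha_j$ splits along the summands of that sequence. In passing from the first module to the second, the value attached to a vertex $v$ increases by $\ve g_+(v)$. So $\alpha_j$ is an isomorphism on the summands with no end in $U$. Since $t_j\notin S(\xi)$ and $0\leq t_jb\leq T$, the other summands have size $<7$ in $H(A_j)$, hence size $<7+\ve$ in $H(P_j)$. This proves the claim.

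The set $S(\xi)$ is a finite union of intervals and points. Letting $J\to\infty$ in Proposition \ref{prop:pencil}, we obtain
\[
\|\cR(f_\xi,Tg_+)\|\leq14+2|S(\xi)|.
\]
Since $\max Tg_+\geq2h$ and $\frac h{2k}\geq16$, the conclusion follows from Theorem \ref{th:bump}.
\end{proof}

For smooth functions we only need the case $\delta=0$.

\begin{proposition}\label{prop:smooth}
Let $f,g$ be smooth functions on a compact manifold $M$, with $g<0$ on $\pa M$. Let $Z$ be the set of $t\in[0,T]$ such that $f^t$ has a critical point in $U:=\{g\geq0\}$. Then
\[
\|\cR(f,Tg_+)\|\leq2|Z|\max g_+.
\]
\end{proposition}

\begin{proof}
Fix a Riemann metric and an open set $O\supset Z$. By compactness, there is $c>0$ such that $|\nabla f^t|^2\geq2c$ on $U$ for all $t\in[0,T]\setminus O$. Take a fine partition, and suppose that $[t_j,t_{j+1}]$ contains a point $t\notin O$. If the mesh is small enough, the derivatives of $f^{t_j}$ and $f^{t_{j+1}}$ along $\nabla f^t$ are $\geq c$ on $U$. Multiply $\nabla f^t$ by a nonnegative cutoff function, equal to $1$ on $U$ and supported in the part of $M\setminus\pa M$ where both derivatives are positive.

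The forward flow of the resulting vector field preserves $A_j$ and $P_j$. On $P_j\setminus A_j\subset U$ it increases $f^{t_j}$ at a rate $\geq c$, so it carries $P_j$ into $A_j$ in bounded time. Hence $\alpha_j$ is an isomorphism. Proposition \ref{prop:pencil} applies with $\delta=0$ and $\ell\leq|O|$. Since $Z$ is compact, we can let $|O|$ decrease to $|Z|$.
\end{proof}

\section{Random functions on polyhedra}\label{s:3}

We say that a continuous map $\Phi:X\to B^N$ is \emph{$(n,a)$-wide} if, for every linear subspace $E\subset\bR^N$ of dimension $<n$, some point of $\Phi(X)$ is at distance $\geq a$ from $E$. Choosing such points one after another and applying the Gram--Schmidt process, we obtain orthonormal vectors $e_1,\dotsc,e_n$ with
\begin{equation}\label{eq:ei}
\max_Xf_{e_i}\geq a,\qquad i=1,\dotsc,n.
\end{equation}
By Bessel's inequality,
\begin{equation}\label{eq:overlap}
\#\bigl\{i;\ \langle v,e_i\rangle\geq a/2\bigr\}\leq\frac4{a^2},\qquad\forall v\in B^N.
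\end{equation}

\begin{theorem}\label{th:main}
For every $m\geq0$ and $a,\eta\in(0,1)$ there exist $c,L>0$ with the following property. Let $X$ be a compact polyhedron of dimension $\leq m$, and let $\Phi:X\to B^N$ be continuous and $(n,a)$-wide. Then, outside an event of probability at most $\eta$, there is an integer $u\in[1,L]$ such that
\[
\beta_u(f_\xi)\geq cn-1.
\]
\end{theorem}

\begin{proof}
We first fix the constants. Choose $h\geq h_m$ such that $\exp\bigl(-\frac{h^2}{128k^2}\bigr)\leq\frac\eta3$, and put
\[
T:=\frac{8h}a,\qquad L:=h+T,\qquad c_1:=\Bigl(\frac{\eta}{3T}\Bigr)^2e^{-T^2},\qquad c:=\frac{c_1a^2}{16L}.
\]
There is nothing to prove if $cn\leq1$. We may therefore assume that $2/n\leq c_1$.

Let $A_0$ be the set of $\xi$ for which the conclusion fails, and suppose that its closure has probability $>\eta$. Choose $R$ so large that the closure $A$ of $A_0\cap\{|\xi|<R\}$ has probability $\geq\eta$. Approximate $\Phi$ uniformly, to within $\min\bigl(\frac a4,\frac1{2R}\bigr)$, by a map $\Phi':X\to B^N$ which is affine on the simplices of some triangulation and injective on its vertices. Write $f'_\xi=\langle\xi,\Phi'\rangle$. Bars and the sets $\cE(U)$ will refer to $\Phi'$.

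With $e_i$ as in (\ref{eq:ei}), set $U_i:=\{f'_{e_i}>a/2\}$. Since $\max f'_{e_i}\geq\frac a2+\frac a4$, Proposition \ref{prop:PL} shows that, for each $i$,
\begin{equation}\label{eq:active}
\bigl|\{t\in[0,T];\ \xi+te_i\in\cE(U_i)\}\bigr|\geq1
\end{equation}
with probability at least $1-\eta/3$.

Next we show that, for many $i$, moving in the direction $e_i$ rarely takes us far from $A$. Let $\rho(\xi):=\dist(\xi,A)$ and $A^+:=\{\rho\leq1\}$. As $\rho$ is $1$-Lipschitz, $\sum_i\bE(\pa_{e_i}\rho)^2\leq1$. So at least $n/2$ indices satisfy $\bE(\pa_{e_i}\rho)^2\leq2/n\leq c_1$. For such an index, Lemma \ref{lem:gauss}(c) gives
\[
\bE\int_0^T\bigl|\pa_{e_i}\rho(\xi+te_i)\bigr|\,dt\leq Te^{T^2/2}\sqrt{c_1}=\frac\eta3.
\]
Consequently, with probability at least $\eta/3$, we have simultaneously that $\xi\in A$, that this integral is at most $1$, and that (\ref{eq:active}) holds. On this event the whole segment $\xi+[0,T]e_i$ lies in $A^+$. Using Lemma \ref{lem:gauss}(c) again,
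\[
\frac\eta3\leq\int_0^T\bP\bigl(\xi+te_i\in A^+\cap\cE(U_i)\bigr)\,dt\leq Te^{T^2/2}\,\bP\bigl(A^+\cap\cE(U_i)\bigr)^{1/2}.
\]
Thus $\bP(A^+\cap\cE(U_i))\geq c_1$ for at least $n/2$ indices.

It follows that some $\xi\in A^+$ belongs to at least $c_1n/2$ of the sets $\cE(U_i)$. A bar has at most two ends. By (\ref{eq:overlap}), the function $f'_\xi$ then has at least $c_1a^2n/16=cLn$ long bars. Each long bar contains an interval $[u-2,u+3]$ with $u$ an integer in $[1,L]$. Hence, for one such $u$, the map
\begin{equation}\label{eq:rank}
H(\{f'_\xi>u+3\})\to H(\{f'_\xi>u-2\})
\end{equation}
has rank $\geq cn$.

Finally, choose $\xi_0\in A_0$ with $|\xi_0|<R$ and $|\xi-\xi_0|\leq3/2$. Then $\|f_{\xi_0}-f'_\xi\|_\infty\leq2$, so (\ref{eq:rank}) factors through
\[
H(\{f_{\xi_0}>u+1\})\to H(\{f_{\xi_0}>u\}).
\]
We conclude that $\beta_u(f_{\xi_0})\geq cn$, contrary to the definition of $A_0$.
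\end{proof}

\begin{corollary}\label{cor:ons}
For every $m\geq0$, $\Lambda\geq1$ and $\eta\in(0,1)$ there exist $c,L>0$ with the following property. Let $\Psi_1,\dotsc,\Psi_N$ be continuous functions on a compact polyhedron of dimension $\leq m$, orthonormal with respect to a probability measure $\nu$, with $\sum_i\Psi_i^2\leq\Lambda N$ everywhere. Then, outside an event of probability at most $\eta$, the random function (\ref{tag:f}) satisfies $\beta_u(f)\geq cN-1$ for some $u\in[1,L]$.
\end{corollary}

\begin{proof}
Put $\Psi:=(\Psi_1,\dotsc,\Psi_N)$ and $\Phi:=(\Lambda N)^{-1/2}\Psi$. If $\Pi_E$ is the orthogonal projection onto a subspace $E\subset\bR^N$, orthonormality gives
\begin{equation}\label{eq:trace}
\int_X|\Pi_E\Psi|^2\,d\nu=\dim E.
\end{equation}
Applying this to $E^\perp$, where $\dim E<N/2$, we see that
\begin{equation}\label{eq:wide}
\Phi\ \text{is }\bigl(\lceil N/2\rceil,(2\Lambda)^{-1/2}\bigr)\text{-wide}.
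\end{equation}
Since $f=\sqrt\Lambda f_\xi$ and $\Lambda\geq1$, we have $\beta_{u\sqrt\Lambda}(f)\geq\beta_u(f_\xi)$. Now apply Theorem \ref{th:main}.
\end{proof}

\begin{remark}
If $f$ is smooth on a closed manifold $M$, the Mayer--Vietoris sequence gives
\[
\dim H(\{f=s\})\geq\beta_u(f)-\dim H(M)
\]
for every regular value $s\in[u,u+1]$. If $f$ is Morse, it has at least $\beta_u(f)$ critical points. A Morse trigonometric polynomial of degree $\leq d$ on the $m$-torus has at most $C_md^m$ critical points, by B\'ezout's theorem. So the order $N$ in Corollary \ref{cor:ons} cannot be improved.\qed
\end{remark}

For fields of constant variance, separated points can replace orthogonal directions. The price is a smaller probability.

\begin{theorem}\label{th:pack}
For every $m\geq0$ and $r\in(0,1]$ there exist $c,L>0$ with the following property. Let $X$ be a compact polyhedron of dimension $\leq m$, and let $\Phi:X\to S^{N-1}$ be a continuous map whose image contains $n$ points at mutual distances $\geq r$. Then, on an event of probability at least $c$, there is $u\in[1,L]$ such that $\beta_u(f_\xi)\geq cn$.
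\end{theorem}

\begin{proof}
Let $e_1,\dotsc,e_n$ be the given points. Take a piecewise linear approximation $\Phi':X\to B^N$ as before, with error $\leq r^2/16$. The sets $U_i:=\{f'_{e_i}>1-r^2/8\}$ are disjoint, because $|\Phi'-e_i|<r/2$ on $U_i$. Apply Proposition \ref{prop:PL} with $h=h_m$ and $a=r^2/16$. Together with Lemma \ref{lem:gauss}(c), it gives
\[
\bP(\cE(U_i))\geq c_1:=(2T)^{-2}e^{-T^2}.
\]
So, with probability $\geq c_1/2$, the vector $\xi$ belongs to at least $c_1n/2$ of these sets, and then $f'_\xi$ has at least $c_1n/4$ long bars. If the approximation is fine enough, $\|f_\xi-f'_\xi\|_\infty\leq2$ outside an event of probability $c_1/4$. We conclude by factoring (\ref{eq:rank}) as above.
\end{proof}

\begin{ex}\label{ex:limits}
In both of the following examples $\Lambda(\bV)=1$.

(a) \emph{The level cannot be taken to be $0$.} On $S^2$, with colatitude $\theta$ and longitude $\varphi$, put $N=2d+1$ and
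\[
\Psi:=\sqrt N\Bigl(\cos\theta,\ \frac{\sin\theta}{\sqrt d}\cos j\varphi,\ \frac{\sin\theta}{\sqrt d}\sin j\varphi\Bigr)_{1\leq j\leq d}.
\]
These functions are orthonormal for the uniform measure on the two parallels $\cos^2\theta=1/N$. Almost surely the zero set of $f$ is the graph of a function of $\varphi$, hence a single circle.

(b) \emph{Counting components is not enough.} Let $X\cong S^3$ be the boundary of a cyclic $4$-polytope with $N$ vertices. Let $\nu$ be uniform on the vertices, and let $\Psi_i/\sqrt N$ be the barycentric coordinates. Any two vertices span an edge, so every nonempty excursion set of $f$ is connected.\qed
\end{ex}

\section{The expected number of critical points}\label{s:4}

Let $M$ be a compact manifold of dimension $m\geq1$, possibly with boundary, and let $\Phi:M\to\bR^N$ be a smooth immersion. For a Borel set $U\subset M\setminus\pa M$, denote by $\mu(U)$ the expected number of critical points of $f_\xi$ in $U$. This is the total absolute curvature of $U$. It is unchanged by translations and dilations of $\Phi$.

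\begin{theorem}\label{th:cap}
Suppose that $\Phi(M)\subset B^N$. Let $g=f_e-b$, where $|e|=1$ and $b\in\bR$. If $g<0$ on $\pa M$ and $a:=\max g\in(0,1]$, then
\[
\mu(\{g\geq0\})\geq c_ma^m.
\]
\end{theorem}

\begin{proof}
Put $U:=\{g\geq0\}$, $h:=h_m$ and $T:=2h/a$. Let $\mu_t(U)$ be the expected number of critical points of $f_{\xi+te}$ in $U$. Theorem \ref{th:bump} and Proposition \ref{prop:smooth} give
\begin{equation}\label{eq:mut}
\frac h{4k}\leq\bE\|\cR(f_\xi,Tg_+)\|\leq2a\int_0^T\mu_t(U)\,dt.
\end{equation}

For $x\in M$, write $\xi^\top$ and $\xi^\perp$ for the tangential and normal components of $\xi$ at $x$. Let $p_x(\xi)$ be the determinant of the shape operator in the direction $\xi^\perp$. It is a polynomial in $\xi$ of degree $\leq m$. The point $x$ is critical for $f_\xi$ exactly when $\xi^\top=0$. The natural map from the normal bundle to $\bR^N$ has Jacobian $|p_x|$, so the area formula gives, as in \cite{CL,N1},
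\[
\mu_t(U)=(2\pi)^{-m/2}\int_U\exp\Bigl(-\frac{t^2|e^\top|^2}2\Bigr)\,\bE\bigl|p_x(\xi+te)\bigr|\,dV(x),
\]
where $dV$ is the induced volume. By Lemma \ref{lem:gauss}(d), $\mu_t(U)\leq C_m(1+t)^m\mu(U)$. Substituting this in (\ref{eq:mut}) and using $aT=2h$, we obtain
\[
\frac{h}{4k}\leq4hC_m\Bigl(1+\frac{2h}a\Bigr)^m\mu(U).\qedhere
\]
\end{proof}

The exponent $m$ is attained by the ellipsoid in $\bR^{m+1}$ with semi-axes $1,\dotsc,1,2a$, for small $a$, with $e$ along the short axis.

\begin{corollary}\label{cor:crit}
Let $M$ be a closed manifold of dimension $m\geq1$.

\noindent{\rm(a)} If the immersion $\Phi:M\to B^N$ is $(n,a)$-wide, then $\mu(M)\geq c_ma^{m+2}n$.

\noindent{\rm(b)} If $\bV\subset C^\infty(M)$ is ample and has an orthonormal basis in $L^2(\nu)$ for a probability measure $\nu$, then
\[
\mu(M,\bV)\geq c_m\Lambda(\bV)^{-1-\frac m2}\dim\bV.
\]

\noindent{\rm(c)} If $\Phi:M\to S^{N-1}$ is an immersion, then for every $x\in M$ and $r\in(0,1]$,
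\[
\mu\bigl(\{y;\ |\Phi(y)-\Phi(x)|\leq r\}\bigr)\geq c_mr^m.
\]
\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{th:cap} to the functions $f_{e_i}-a/2$, with $e_i$ as in (\ref{eq:ei}), and add the results using (\ref{eq:overlap}). Part (b) follows from (a) and (\ref{eq:wide}).

For (c), put $e:=\Phi(x)$ and choose a regular value $r'\in(r,2r)$ of $|\Phi-e|$. Apply Theorem \ref{th:cap} to the immersion $(\Phi-e)/(2r)$ of the manifold $\{|\Phi-e|\leq r'\}$, and to
\[
g=\frac{\langle\Phi-e,e\rangle}{2r}+\frac r4=\frac{r^2-|\Phi-e|^2}{4r}.\qedhere
\]
\end{proof}

\begin{remark}
Kuiper \cite{Ku} proved that a smooth tight immersion of a closed connected $m$-manifold lies in an affine subspace of dimension at most $m(m+3)/2$. Part (a) is an approximate analogue that needs no tightness. Any immersion of a closed $m$-manifold in the unit ball lies within distance $a$ of a subspace of dimension at most $C_m\,\mu(M)\,a^{-m-2}$.\qed
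\end{remark}

\begin{remark}\label{rem:prod}
On $S^{d_1-1}\times S^{d_2-1}$, $d_1,d_2\geq3$, consider the polynomials of degrees $\leq j^r$ and $\leq j$ on the two factors. Formula $(\boldsymbol{C})$ in \cite{N1} states that, for $r>1$, their expected number of critical points grows like a power $\varpi<1$ of the dimension. These spaces have $\Lambda=1$, so this is excluded by (b). In \cite[\S4]{N1} the rescaled block of the Hessian has size $d_2-1$, but its determinant is evaluated as if the size were $d_2$. After this correction, the computation there gives $\varpi=1$.\qed
\end{remark}

\section{The lower complexity of a manifold}\label{s:5}

In this section $M$ is a closed connected Riemann manifold of dimension $m\geq1$, and $\nu$ is its normalized volume. The spaces of an approximation regime are ample from some index on.

\begin{theorem}\label{th:kappa}
{\rm(a)} Every approximation regime with $\log\Lambda(\bW_j)=o(\log\dim\bW_j)$ satisfies $\kappa_*(\bW_\bullet)\geq1$. Equality holds for the regime defined by the Laplace eigenfunctions.

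\noindent{\rm(b)} Every ample space on the circle satisfies $\pi\mu(S^1,\bV)\geq\frac34\dim\bV-1$. Hence $\kappa_*(S^1)=1$.

\noindent{\rm(c)} If $m\geq2$, there is an approximation regime on $M$ with $\kappa_*(\bW_\bullet)=0$. Hence $\kappa_*(M)=0$.
\end{theorem}

\begin{proof}
(a) The inequality follows from Corollary \ref{cor:crit}(b). For the span of the eigenfunctions below a growing threshold, $\Lambda$ is bounded by \cite{Ho}, and $\mu/\dim$ has a positive limit by \cite{N2}.

(b) By ampleness, the functions in $\bV$ have a finite number $z$ of common zeros. Away from these, $\Psi/|\Psi|$ is a curve in $S^{N-1}$; let $\ell$ be its length. By Crofton's formula, $f$ has on average $z+\ell/\pi$ zeros. Rolle's theorem gives $\mu(S^1,\bV)\geq z+\ell/\pi$.

Cut the curve into at most $\ell+z+1$ arcs of length $\leq1$, and let $E$ be the span of their midpoints. Then $|\Pi_E\Psi|^2\geq\cos^2(\frac12)|\Psi|^2\geq\frac34|\Psi|^2$. By (\ref{eq:trace}), $\ell+z+1\geq\frac34N$. This proves the inequality, and with (a) it gives $\kappa_*(S^1)=1$.

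(c) Realize $M$ as a real analytic submanifold of a Euclidean space. We use the word \emph{definable} for the o-minimal structure $\bR_{\rm an,exp}$; see \cite{DM}. Analytic functions on $M$ and the usual cutoff functions are definable. In a definable family of smooth functions, the number of isolated critical points is bounded. We need the following fact.

\begin{lemma}\label{lem:gadget}
Let $m\geq2$, and let $\bW$ be a finite dimensional ample space of smooth definable functions. There is a constant $C(\bW)$ such that $\bW$ is contained in spaces $\bW'$ of the same kind, of arbitrarily large dimension, with $\mu(M,\bW')\leq C(\bW)$.
\end{lemma}

\begin{proof}
Fix a smooth, definable, nonincreasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\ve>0$ set
\[
p_\ve(s):=\chi\Bigl(\frac{|s|-1}\ve\Bigr),\qquad
q_\ve(s):=\Bigl(s+\ve^{-\frac14}\sgn(s)\bigl(1-p_\ve(s)\bigr)\Bigr)\chi\Bigl(\frac{|s|-1-\ve}\ve\Bigr).
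\]
As $\ve\to0$, these functions converge in $L^2(\bR)$ to $\mathbf 1_{[-1,1]}$ and $s\mathbf 1_{[-1,1]}$, respectively. Moreover,
\begin{equation}\label{eq:q}
q_\ve'=1+\ve^{-\frac14}|p_\ve'|\quad\text{on }[-1-\ve,1+\ve].
\end{equation}

Fix a smooth definable function $\psi_0$ on $\bR^{m-1}$, with compact support and equal to $1$ on the unit ball. Given $n$, choose linearly independent smooth definable functions $\psi_1,\dotsc,\psi_n$ supported in the unit ball. This is where we use $m\geq2$. In an analytic chart $(s,y)\in\bR\times\bR^{m-1}$, put
\[
G_0:=\ve^{-\frac m2}q_\ve(s/\ve)\psi_0(y/\ve),\qquad G_i:=\ve^{-\frac m2}p_\ve(s/\ve)\psi_i(y/\ve),\quad1\leq i\leq n.
\]
Let $\bW'$ be spanned by $\bW$ and $G_0,\dotsc,G_n$. The $G_i$ are asymptotically orthogonal to $\bW$, and their Gram matrix tends to a positive definite matrix. So the random function of $\bW'$ is proportional to
\[
v=w+\sum_{i=0}^n\zeta_iG_i,\qquad w\in\bW,
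\]
where $(w,\zeta)$ converges in law, as $\ve\to0$, to a nondegenerate Gaussian vector.

On the box $Q:=\{|s|\leq\ve(1+\ve),\ |y|\leq\ve\}$, the equality (\ref{eq:q}) gives
\[
\ve^{1+\frac m2}\pa_sv=\zeta_0\bigl(1+\ve^{-\frac14}|p_\ve'|\bigr)+p'_\ve\sum_{i=1}^n\zeta_i\psi_i+\ve^{1+\frac m2}\pa_sw.
\]
With probability tending to $1$, the first term dominates throughout $Q$, and then $v$ has no critical point in $Q$. Outside $Q$ we have $v=w+\zeta_0G_0$. These functions form a definable family, with parameters $w,\zeta_0,\ve$, that does not depend on $n$. So they have at most $C'(\bW)$ isolated critical points.

In any case, $v$ has at most $C''(\bW,n)$ isolated critical points, uniformly in $\ve$, and $v$ is almost surely Morse. Therefore $\mu(M,\bW')\leq C'(\bW)+1$ for small $\ve$.
\end{proof}

Let $\varphi_1,\varphi_2,\dotsc$ be the restrictions to $M$ of the monomials in the ambient coordinates. They span a dense subspace of $C^\infty(M)$. Let $\bW_0$ be spanned by the coordinates. Given $\bW_{j-1}$, apply Lemma \ref{lem:gadget} to $\bW_{j-1}+\bR\varphi_j$. We obtain a larger space $\bW_j$ with $\log\mu(M,\bW_j)\leq\frac1j\log\dim\bW_j$. Since $\mu\geq2$ for every ample space, this proves (c).
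\end{proof}

\appendix

\section{Some elementary facts about Gaussian vectors}

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector in $\bR^N$. Let $D:\bR^N\to\bR$ be $K$-Lipschitz, let $e$ be a unit vector, and let $t\geq0$.

\noindent{\rm(a)} $\bP\bigl(D(\xi)\leq\bE D(\xi)-t\bigr)\leq\exp\bigl(-\frac{t^2}{2K^2}\bigr)$.

\noindent{\rm(b)} If $G$ is an $N\times k$ matrix with independent standard normal entries, then
\[
\bE\sup_{\theta\in S^{k-1}}D(G\theta)\leq\bE D(\xi)+CK\sqrt k,
\]
where $C$ is an absolute constant.

\noindent{\rm(c)} For measurable $Y\geq0$, we have $\bE Y(\xi+te)\leq\exp(t^2/2)\bigl(\bE Y(\xi)^2\bigr)^{1/2}$.

\noindent{\rm(d)} For every polynomial $p$ of degree $\leq m$, we have $\bE|p(\xi+te)|\leq C_m(1+t)^m\bE|p(\xi)|$.
\end{lemma}

\begin{proof}
(a) This is the Gaussian concentration inequality; see \cite[Ch.~1]{LT}.

(b) We follow Schechtman \cite{Sch}. For unit vectors $\theta,\theta'$, the vectors $G(\theta+\theta')$ and $G(\theta-\theta')$ are independent. Given the first, $D(G\theta)-D(G\theta')$ is an odd $K$-Lipschitz function of the second. By (a),
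\[
\bP\bigl(|D(G\theta)-D(G\theta')|\geq t\bigr)\leq2\exp\Bigl(-\frac{t^2}{2K^2|\theta-\theta'|^2}\Bigr).
\]
For $0<r\leq2$, the sphere $S^{k-1}$ is covered by $(5/r)^k$ balls of radius $r$. Dudley's entropy bound \cite[Ch.~11]{LT} now gives, for a fixed $\theta_0$,
\[
\bE\sup_\theta\bigl(D(G\theta)-D(G\theta_0)\bigr)\leq CK\sqrt k.
\]
The vector $G\theta_0$ has the same law as $\xi$.

(c) The law of $\xi+te$ has density $\exp(t\langle\xi,e\rangle-t^2/2)$ with respect to the law of $\xi$. Apply the Cauchy--Schwarz inequality.

(d) Conditioning on the component of $\xi$ orthogonal to $e$ reduces us to $N=1$. Then $\bE|p(\xi)|$ is a norm on the polynomials of degree $\leq m$, so it bounds each coefficient of $p$ up to a factor $C_m$. Finally, $\bE|\xi+t|^j\leq C_m(1+t)^m$ for $j\leq m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPPPSS} L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljevi\'c: \emph{Coarse nodal count and topological persistence}, arXiv:2206.06347.

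\bibitem{CL} S.S. Chern, R. Lashof: \emph{On the total curvature of immersed manifolds}, Amer. J. Math. \textbf{79} (1957), 306--318.

\bibitem{CEM} D. Cohen-Steiner, H. Edelsbrunner, D. Morozov: \emph{Vines and vineyards by updating persistence in linear time}, Proc. 22nd Symposium on Computational Geometry, 2006, 119--126.

\bibitem{DM} L. van den Dries, C. Miller: \emph{Geometric categories and o-minimal structures}, Duke Math. J. \textbf{84} (1996), 497--540.

\bibitem{EH} H. Edelsbrunner, J. Harer: \emph{Computational Topology. An Introduction}, Amer. Math. Soc., 2010.

\bibitem{GW} D. Gayet, J.-Y. Welschinger: \emph{Universal components of random nodal sets}, Comm. Math. Phys. \textbf{347} (2016), 777--797.

\bibitem{GT} D. Gilbarg, N. Trudinger: \emph{Elliptic Partial Differential Equations of Second Order}, 2nd edition, Springer, 1983.

\bibitem{GS} D. Govc, P. Skraba: \emph{An approximate nerve theorem}, Found. Comput. Math. \textbf{18} (2018), 1245--1297.

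\bibitem{GY} P. Gu, S.-T. Yau: \emph{Many critical points for eigenfunctions on closed surfaces}, arXiv:2612.03571.

\bibitem{Ho} L. H\"ormander: \emph{The spectral function of an elliptic operator}, Acta Math. \textbf{121} (1968), 193--218.

\bibitem{JN} D. Jakobson, N. Nadirashvili: \emph{Eigenfunctions with few critical points}, J. Differential Geom. \textbf{53} (1999), 177--182.

\bibitem{Ku} N.H. Kuiper: \emph{Minimal total absolute curvature for immersions}, Invent. Math. \textbf{10} (1970), 209--238.

\bibitem{LT} M. Ledoux, M. Talagrand: \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Mu} J.R. Munkres: \emph{Elements of Algebraic Topology}, Addison-Wesley, 1984.

\bibitem{NS1} F. Nazarov, M. Sodin: \emph{On the number of nodal domains of random spherical harmonics}, Amer. J. Math. \textbf{131} (2009), 1337--1357.

\bibitem{NS2} F. Nazarov, M. Sodin: \emph{Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions}, J. Math. Phys. Anal. Geom. \textbf{12} (2016), 205--278.

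\bibitem{N1} L.I. Nicolaescu: \emph{Critical sets of random smooth functions on products of spheres}, arXiv:1008.5085.

\bibitem{N2} L.I. Nicolaescu: \emph{Critical sets of random smooth functions on compact manifolds}, arXiv:1101.5990.

\bibitem{NiSz} N. Nisan, M. Szegedy: \emph{On the degree of Boolean functions as real polynomials}, Comput. Complexity \textbf{4} (1994), 301--313.

\bibitem{Sch} G. Schechtman: \emph{A remark concerning the dependence on $\ve$ in Dvoretzky's theorem}, Geometric Aspects of Functional Analysis (1987--88), Lecture Notes in Math. 1376, Springer, 1989, 274--277.

\bibitem{YC} Y. Yomdin, G. Comte: \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
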